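# On the Price of Locality in Sharpness-Aware Minimization: A Stability Analysis with Sharp Taylor-Error Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is derived from a first-order Taylor expansion. Deng and Pang recently proposed monitoring the relative error of this expansion and using the largest radius at which it remains accurate. We ask how much flatness this principle can deliver. We consider all radius rules that keep a moving average of the error, with memory $\beta$, below a tolerance $\tau$. Near a manifold of minima of a smooth loss, no such full-batch rule can push $\eta\lambda_{\max}$ below an explicit floor, where $\eta$ is the learning rate and $\lambda_{\max}$ is the top Hessian eigenvalue. A pulsed rule attains the floor up to a factor $\beta$ in the tolerance. For $\tau\le0.885$ the floor is exactly $2/(1+2\tau)$, so a 10% Taylor error improves on the threshold of gradient descent by a factor of only $1.2$. As $\beta\to1$, the floor undergoes a phase transition at the universal tolerance $\kappa/2=1.7955\ldots$, where $\kappa\log\kappa=\kappa+1$. It stays positive below this tolerance, has order $\sqrt{1-\beta}$ at it, and has order $1-\beta$ above it. For mini-batch SAM on the linearized model, we also find the exact critical tolerance. It is smaller by at least the condition number of the Hessian.

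## 1 Introduction

Flat minima have long been associated with good generalization, and SAM (Foret et al. 2021) is a standard way to look for them. It replaces the loss in a ball of radius $\rho$ by its linear approximation, moves to the maximizer of that approximation, and evaluates the gradient there. Deng and Pang (2026) argue that $\rho$ should be large enough to promote flatness and small enough for the approximation to hold. Their method, TLC-SAM, measures locality by the relative Taylor error $\mathcal E_t$ and adapts $\rho$ using its moving average $\bar{\mathcal E}_t$.

Three lines of theory bear on this proposal: (1) the drift of fixed-radius SAM toward flat minima (Bartlett, Long, and Bousquet 2023; Wen, Ma, and Li 2023); (2) stability edges for particular updates (Agarwala and Dauphin 2023; Long and Bartlett 2024); and (3) convergence under rules that shrink the radius (Khanh et al. 2024; Adly and Le 2026; Oikonomou and Loizou 2026). They leave two questions open:

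- How flat a minimum can the *best* radius rule reach while keeping $\bar{\mathcal E}_t\le\tau$?
- Must the average error grow without bound as the minimum becomes flatter, as it does for a fixed radius?

We answer both by optimizing over all radius rules. Table 1 summarizes the outcome. An accurate expansion leaves SAM with almost no flatness bias beyond that of gradient descent. On the other hand, an average error of $1.8$ suffices to flatten without limit as the memory grows, provided the error is spent in rare pulses.

**Table 1.** The lowest value to which a full-batch radius rule can drive $\eta\lambda_{\max}$. The threshold of gradient descent is $2$.

| Tolerance $\tau$ | $0.1$ | $0.5$ | $1.5$ | $\kappa/2$ | $2$ |
|---|---|---|---|---|---|
| $\mathcal E_t\le\tau$ at every step | $1.67$ | $1$ | $0.5$ | $0.44$ | $0.4$ |
| $\bar{\mathcal E}_t\le\tau$, as $\beta\to1$ | $1.67$ | $1$ | $0.295$ | $1.13\sqrt{1-\beta}$ | $5.6(1-\beta)$ |

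We make three contributions:

- We prove a sharpness floor for every local radius rule on nonlinear losses, and we determine its phase transition (Theorems 1 and 2).
- We find the critical tolerance of mini-batch SAM on the linearized model at every batch size (Theorem 3).
- We construct Pulsed SAM, which follows the gradient flow of $\lambda_{\max}$ and shows that the floor is sharp (Theorem 4).

## 2 Related Works

### 2.1 SAM and flat minima

The link between flatness and generalization goes back to Hochreiter and Schmidhuber (1997) and Keskar et al. (2017). Bartlett, Long, and Bousquet (2023) show that SAM oscillates along the top eigenvector of a quadratic, and they identify the resulting drift on other losses. Wen, Ma, and Li (2023) prove that full-batch SAM tracks the gradient flow of $\lambda_{\max}$ on a manifold of minima. They also point out that the first-order term does not determine the bias there. The drift computation in our Theorem 4 follows these two papers.

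### 2.2 Understanding the perturbation radius

Long and Bartlett (2024) show that one SAM step decreases a convex quadratic if $\eta\lambda_{\max}(1+\rho\lambda_{\max}/\|g\|)<2$, where $g$ is the gradient. When $g$ is a top eigenvector, this reads $\eta\lambda_{\max}(1+2\mathcal E)<2$. The number $2/(1+2\tau)$ is thus their edge in different variables. An arbitrary rule can exploit misaligned gradients and vary its error over time, and we determine when this lets it pass that edge.

Agarwala and Dauphin (2023) obtain the corresponding edge for unnormalized SAM. Dai, Ahn, and Sra (2023) prove that this variant gets trapped near minima, both on a single-neuron model and, for small parameters, on Polyak–Łojasiewicz losses. Theorem 1 extends trapping to all local rules, up to the sharp threshold.

Khanh et al. (2024), Adly and Le (2026), and Oikonomou and Loizou (2026) obtain convergence by keeping the relative gradient error below one at each step. On a quadratic this forces $\mathcal E_t<1/2$. They do not treat averaged constraints or the flatness attainable under them. Intermittent ascent steps have previously been used to save computation (Liu et al. 2022; Jiang et al. 2023). The constant $\kappa$ also appears in the minimum latency problem (Goemans and Kleinberg 1998).

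## 3 Theoretical Evidence

All proofs are in the supplementary material.

### 3.1 Background and Preliminaries

**Notation and setup.** Let $\mathcal L=\frac1n\sum_i\mathcal L_i$, and let $\mathcal L_{\mathcal B}$ be the average loss on a batch $\mathcal B$. With $g_t=\nabla\mathcal L_{\mathcal B_t}(w_t)$ and radius $\rho_t\ge0$, SAM updates
$$w_{t+1}=w_t-\eta\nabla\mathcal L_{\mathcal B_t}(w_t+s_tg_t),\qquad s_t=\rho_t/\|g_t\|.$$
A *radius rule* may choose $\rho_t$ using the loss, the past, and the current batch.

**Taylor-locality error.** Following Deng and Pang (2026), with their numerical guard in the denominator set to zero, define
$$\mathcal E_t=\frac{\big|\mathcal L_{\mathcal B_t}(w_t+s_tg_t)-\mathcal L_{\mathcal B_t}(w_t)-\rho_t\|g_t\|\big|}{\rho_t\|g_t\|},\qquad \bar{\mathcal E}_t=\beta\bar{\mathcal E}_{t-1}+(1-\beta)\mathcal E_t.$$
Here $0<\beta<1$ and $\bar{\mathcal E}_{-1}=0$. If $\rho_t\|g_t\|=0$, we put $s_t=\mathcal E_t=0$.

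**Definition 1** (Locality). Let $\tau>0$. A nonnegative sequence is *$(\tau,\beta)$-local* if its moving average never exceeds $\tau$. A run is local if its errors are.

Tails of local sequences are local, and so are termwise smaller sequences. The recursion also gives
$$\mathcal E_t\le\frac{\tau}{1-\beta},\qquad \sum_{j<t}\mathcal E_j\le\tau\Big(t+\frac{\beta}{1-\beta}\Big).\tag{1}$$

**Assumption 1.** The loss $\mathcal L\ge0$ is smooth and vanishes on a smooth embedded manifold $\mathcal M$ of positive codimension. At every $p\in\mathcal M$, the Hessian $H(p)$ has kernel $T_p\mathcal M$.

This holds for overparameterized least squares wherever the per-example model gradients are linearly independent. Near $\mathcal M$ we write $w_t=p_t+z_t$, where $p_t$ is the nearest point of $\mathcal M$. We put $\gamma(p)=\eta\lambda_{\max}(H(p))$.

### 3.2 Flatness bias of local SAM

This subsection concerns full batches. Let $\kappa=3.5911\ldots$ solve $\kappa\log\kappa=\kappa+1$, and write
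$$q=1-\gamma,\qquad [N]=\frac{1-\beta^N}{1-\beta},\qquad T_0(\gamma)=\frac1\gamma-\frac12.$$
For $0<\gamma<1$, define the *critical error*
$$T_\beta(\gamma)=\min_{N\in[1,\infty)}\frac{q+q^{1-N}}{2\gamma[N]},\tag{2}$$
and let $N_\beta(\gamma)$ be the minimizer. For $1\le\gamma<2$, set $T_\beta=T_0$ and $N_\beta=1$.

To interpret (2), take a one-dimensional quadratic. A step with error $E$ multiplies the iterate by $q-2\gamma E$. One step with $E=(q+q^{1-N})/(2\gamma)$ therefore undoes the contraction of $N-1$ plain gradient steps. Repeating this pattern gives a peak moving average of $E/[N]$.

**Lemma 1** (The critical error). *The minimizer $N_\beta(\gamma)$ is unique and continuous in $\gamma$, and it equals $1$ for $\gamma\ge1-1/\kappa$. Moreover $(1-\beta)T_0\le T_\beta\le T_0$, and $T_\beta$ is a continuous decreasing bijection from $(0,2)$ to $(0,\infty)$.*

We call its inverse $F_\beta=T_\beta^{-1}$ the *sharpness floor*.

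**Theorem 1** (Sharpness floor for local SAM). *Let Assumption 1 hold and let $K\subset\mathcal M$ be compact.*

*(a) Suppose $\gamma<F_\beta(\tau)$ on $K$. There are $r,C>0$ and $\theta<1$ such that every $(\tau,\beta)$-local run with $p_0\in K$, $\|z_0\|\le r$ and radii at most $r$ satisfies*
$$\|z_t\|\le C\theta^t\|z_0\|,\qquad \sum_{t\ge0}\|p_{t+1}-p_t\|\le C\|z_0\|^2.$$

*(b) Suppose only that $\gamma<2$ on $K$, and let $\epsilon>0$. For small enough $r$, every such run satisfies*
$$\gamma(p_t)\ge\min\{\gamma(p_0),F_\beta(\tau)\}-\epsilon$$
*for as long as $p_t$ stays in $K$.*

**Remark.** If $\mathcal E_t\le\tau$ at every step, the run is local for every $\beta$. Letting $\beta\to0$ gives Theorem 1 with the floor $2/(1+2\tau)$.

Section 4 shows that both $F_\beta(\beta\tau)$ and $2/(1+2\tau)$ can be approached by local runs. The next theorem therefore describes the optimal trade-off.

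**Theorem 2** (Phase transition). *Let $\tau_0=\frac{\kappa+1}{2(\kappa-1)}=0.8859\ldots$. If $\tau\le\tau_0$, then $F_\beta(\tau)=2/(1+2\tau)$ for every $\beta$. For fixed $\tau>\tau_0$ and $\beta\to1$,*
$$F_\beta(\tau)\sim F_\beta(\beta\tau)\sim\begin{cases}\gamma_\tau,&\tau<\kappa/2,\\[2pt] \sqrt{(1-\beta)\log\kappa},&\tau=\kappa/2,\\[2pt] (1-\beta)/G^{-1}(\tau),&\tau>\kappa/2.\end{cases}$$
*Here $\gamma_\tau\in(0,1)$ and the increasing function $G$ are defined by*
$$\frac\kappa2\cdot\frac{1-\gamma_\tau}{\gamma_\tau}\log\frac1{1-\gamma_\tau}=\tau,\qquad G(x)=\min_{u>0}\frac{x(1+e^u)}{2(1-e^{-ux})}.$$

**Remark.** The floor does not depend on the radius, the dimension, or the rest of the spectrum. To remain active at minima with $\eta\lambda_{\max}\ll1$, SAM needs a moving-average error of about 180% or more.

### 3.3 The effect of the batch size

We now use the linearized model of Wu, Wang, and Su (2022) and Deng and Pang (2026). Thus $\mathcal L_i(w)=\frac12\langle a_i,w\rangle^2$, where $a_i\ne0$ is the model gradient on example $i$ at the minimum. We work on the span of the $a_i$, where the Hessian $H$ has smallest eigenvalue $\lambda_{\min}>0$. Batches are independent uniform subsets of size $b$, with Hessians $H_{\mathcal B}$. Put
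$$\Lambda_b=\max_{|\mathcal B|=b}\lambda_{\max}(H_{\mathcal B}),\qquad \tau_b=\frac\kappa2\cdot\frac{\lambda_{\min}}{\Lambda_b}.$$
The minimum is *$(\tau,\beta)$-stable* if $\mathbb E\mathcal L(w_t)\to0$ from every start, under every rule whose runs are almost surely local. The data are *connected* if the $a_i$ cannot be split into two nonempty, mutually orthogonal families.

**Theorem 3** (Critical tolerance of mini-batch SAM).

*(a) The minimum is stable if $\eta\Lambda_b\big(1+\frac{2\tau}{1-\beta}\big)<2$.*

*(b) It is stable for every $\beta$ if $\eta\Lambda_b<1$ and $\tau<\tau_b(1-\eta\Lambda_b)(1-\eta\Lambda_b/2)$.*

*(c) Suppose that $b<n$, the data are connected, and $\tau>\tau_b$. There are $C,\eta_0>0$, independent of $\beta$, such that the minimum is not stable whenever $C(1-\beta)\le\eta\le\eta_0$.*

**Remark.** As $\beta\to1$, the infimum of destabilizing learning rates stays bounded away from zero for $\tau<\tau_b$, and has order $1-\beta$ for $\tau>\tau_b$. Since $\Lambda_b$ is nonincreasing in $b$, smaller batches can only lower the critical tolerance.

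There is also a jump at the full batch, where the critical tolerance is $\kappa/2$. Leaving out a single example divides it by at least $\lambda_{\max}/\lambda_{\min}$. The proof shows why. A mini-batch rule can amplify the iterate cheaply along a sharp direction and then transfer it to a slowly decaying one. Full-batch updates commute and allow no such transfer.

### 3.4 Applying the Theory to SAM Variants

**SAM and TLC-SAM.** Both keep their radii above a positive constant. Consider a full-batch run on a convex quadratic with $\eta\lambda_{\max}<2$ that never lands exactly on a minimum. Its gradient cannot tend to zero while its errors stay bounded. Lemma 3 below, applied to a tail of the run, gives
$$\limsup_{t\to\infty}\bar{\mathcal E}_t\ge T_\beta(\eta\lambda_{\max}).$$
A persistently small Taylor error thus certifies that the minimum is *sharp*. On the two-cycle $\pm\frac{\eta\rho\lambda_{\max}}{2-\eta\lambda_{\max}}v$ of fixed-radius SAM, where $v$ is a unit top eigenvector, the error equals $T_0(\eta\lambda_{\max})$ for every $\rho$. Choosing a smaller radius does not restore locality.

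**Clipped SAM.** For an $L$-smooth loss, Adly and Le (2026) enforce $s_t\le c/L$ with $c<1$, and they leave the implicit bias of this rule open. It has $\mathcal E_t\le c/2$. By Theorem 1, with small radii it has no sustained drift at any minimum with $\eta\lambda_{\max}<2/(1+c)$. This covers every point of $\mathcal M$ at their step sizes $\eta\le1/L$, in agreement with the result of Dai, Ahn, and Sra (2023) for unnormalized SAM.

## 4 A Method That Attains the Floor: Pulsed SAM

Formula (2) suggests taking one ascent step in every $N$. Let $N(\gamma)$ be either $N_\beta(\gamma)$ or the constant $1$. Put $E(\gamma)=(q+q^{1-N(\gamma)})/(2\gamma)$, with $q^0=1$. Full-batch *Pulsed SAM* has a margin $\alpha>0$, a block length $m$, and an amplitude $\delta>0$.

1. At the start of each block of $m$ steps, compute $\hat\lambda=\lambda_{\max}(\nabla^2\mathcal L(w_t))$. Set $N=N(\eta\hat\lambda)$ and $s=2(1\pm\alpha)E(\eta\hat\lambda)/\hat\lambda$, using the plus sign exactly when $\|g_t\|<\delta$.
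2. At each step, advance a clock by $1/N$. If its integer part increases, *pulse* with $\rho_t=s\|g_t\|$. Otherwise take $\rho_t=0$.

The clock is never reset. It produces the regular spacing familiar from Hajek (1985).

**Theorem 4** (Attaining the floor). *Under Assumption 1, let $\phi:[0,S]\to\mathcal M$ solve $\dot\phi=-\operatorname{grad}_{\mathcal M}\lambda_{\max}(\phi)$, with $\lambda_{\max}$ simple and $\gamma<2$ along the curve. Suppose that either*

*(i) $\gamma>F_\beta(\beta\tau)$ along the curve and $N=N_\beta$, or*

*(ii) $\gamma>2/(1+2\tau)$ along the curve and $N\equiv1$.*

*Start at $\phi(0)+\delta u$, where $u$ is a unit normal vector that is not orthogonal to the top eigenvector. There are $\alpha$ and $m$ such that, for all small $\delta$, Pulsed SAM satisfies*
$$p_t=\phi(\sigma_t)+O(\delta),\qquad \|z_t\|+\rho_t=O(\delta).$$
*Here $\sigma_t$ increases from $0$ to $S$ in $\Theta(\delta^{-2})$ steps of size $O(\delta^2)$. The run is $(\tau,\beta)$-local throughout. In case (ii), $\mathcal E_t\le\tau$ at every step.*

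Pulsed SAM therefore follows the same limiting curve as fixed-radius SAM. At a flat minimum, the latter pays an error of about $1/(\eta\lambda_{\max})$. With long enough memory, Pulsed SAM pays less than $1.8$.

## 5 Conclusions

We have determined how much flatness is compatible with Taylor locality. The answer is exact for per-step constraints and for $\tau\le\tau_0$, and it is asymptotically exact for every $\tau$ as $\beta\to1$. In the remaining cases, our two bounds differ by at most a factor $\beta$ in the tolerance. Near a manifold of minima, SAM keeps moving toward much flatter points only if its first-order expansion fails.

The analysis concerns late training, and the mini-batch result uses the linearized model. Pulsed SAM queries the top eigenvalue and serves to prove sharpness of the bound. We have not tested it on networks and make no claim about its generalization.

## Supplementary Material

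### A. Proofs of Lemma 1 and Theorem 2

For $\gamma<1$, put $\ell=\log(1/q)$, $\varepsilon=\log(1/\beta)$, and $\psi(x)=x/(1-e^{-x})$. The function $\psi$ is increasing, with $\psi(x)=1+x/2+O(x^2)$. Substituting $u=N\ell$ in (2) gives
$$T_\beta(\gamma)=\min_{u\ge\ell}Q(\ell,u),\qquad Q(\ell,u)=\frac{1-\beta}{\varepsilon}\cdot\frac{\ell}{e^\ell-1}\cdot\frac{1+e^u}{2u}\,\psi\Big(\frac{u\varepsilon}{\ell}\Big).\tag{3}$$

**Proof of Lemma 1.** The objective in (2) tends to infinity with $N$, locally uniformly in $\gamma$, so the minimum exists. The function
$$D(N)=q+q^{1-N}-2\gamma T_\beta(\gamma)[N]\tag{4}$$
is strictly convex and nonnegative on $[1,\infty)$, so it has only one zero there. The minimizer is therefore unique, and both it and the minimum are continuous on $(0,1)$.

By convexity of $q+q^{1-N}-(1+q)[N]$, the minimizer is $1$ exactly when
$$\ell\ge(1+q)\frac{\beta\varepsilon}{1-\beta}.\tag{5}$$
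We have $\beta\varepsilon<1-\beta$. For $q\le1/\kappa$ we also have $\ell\ge\log\kappa=1+1/\kappa\ge1+q$. Hence $N_\beta=1$ for $\gamma\ge1-1/\kappa$, which gives continuity at $\gamma=1$ as well.

Taking $N=1$ gives $T_\beta\le T_0$. The inequalities $q^{1-N}\ge1$ and $[N]\le1/(1-\beta)$ give the lower bound.

For monotonicity, let $\gamma<\gamma'$ with $\gamma<1$, the other case being immediate. Let $u$ be optimal for $\gamma$ in (3), and note that $Q$ is strictly decreasing in $\ell$. If $\gamma'\le1-e^{-u}$, then $u$ is feasible for $\gamma'$, so $T_\beta(\gamma')<T_\beta(\gamma)$. Otherwise,
$$T_\beta(\gamma')\le T_0(\gamma')<T_0(1-e^{-u})=Q(u,u)\le Q(\ell,u).$$
The two-sided comparison with $T_0$ identifies the range. ∎

**Proof of Theorem 2.** The first claim follows from Lemma 1, since $T_0(1-1/\kappa)=\tau_0$.

The function $(1+e^u)/(2u)$ has its unique minimum $\kappa/2$ at $u=\log\kappa$. We can write $G(x)=\min_{u>0}\frac{1+e^u}{2u}\psi(ux)$. For bounded $x$, the minimizers lie in a compact subset of $(0,\infty)$, and they tend to $\log\kappa$ as $x\to0$. Thus $G$ is continuous and strictly increasing, $G(x)\ge x$, and
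$$G(x)=\frac\kappa2\Big(1+\frac{x\log\kappa}2\Big)+o(x)\qquad(x\to0).$$

Now let $\beta\to1$ in (3). In each of the following regimes, the constraint $u\ge\ell$ is eventually inactive.

- For fixed $\ell<\log\kappa$, we get $T_\beta\to\frac\kappa2\,\ell/(e^\ell-1)$. This decreases from $\kappa/2$ to $\tau_0$ as $\ell$ runs over $(0,\log\kappa)$.
- For $\ell=c\sqrt\varepsilon$, we get $T_\beta=\frac\kappa2\big(1+\frac{\sqrt\varepsilon}2(\frac{\log\kappa}c-c)\big)+o(\sqrt\varepsilon)$.
- For $\ell=c\varepsilon$, we get $T_\beta\to G(1/c)$.

Since $T_\beta$ is decreasing, these estimates locate its crossing of any level $\tau+O(\varepsilon)$, including $\tau$ and $\beta\tau$. Finally, $\varepsilon\sim1-\beta$, and $\gamma\sim\ell$ when $\ell\to0$. ∎

### B. Proof of Theorem 1

We treat one eigenvalue, then a quadratic, and then the nonlinear loss.

**Lemma 2** (One eigenvalue). *If $\tau<T_\beta(\gamma)$, there are $C$ and $\theta<1$ such that every $(\tau,\beta)$-local sequence $(E_t)$ satisfies $\prod_{t<k}|q-2\gamma E_t|\le C\theta^k$ for all $k$.*

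*Proof.* Write $T=T_\beta(\gamma)$. We first find $\nu>0$ such that
$$|q-2\gamma T[N]|\le e^{\nu(N-1)}\qquad\text{for all real }N\ge0.\tag{6}$$

If $N_\beta(\gamma)>1$, take $\nu=\ell$. The convex function $D$ in (4) has an interior local minimum of value zero, so it is nonnegative everywhere. Also $q-2\gamma T[N]\le q\le q^{1-N}$. These are the two sides of (6).

If $N_\beta(\gamma)=1$, then $2\gamma T=1+q$, and we take $\nu=(1+q)\beta\varepsilon/(1-\beta)$. The convex function $e^{\nu(N-1)}+q-(1+q)[N]$ vanishes together with its derivative at $N=1$, so it is nonnegative. For the other side it suffices that $q\le e^{-\nu}$. This is trivial for $q\le0$, and it is (5) for $q>0$.

By (1), we can write $E_t=T[N_t]$ with $N_t\in[0,\infty)$. Put $\Delta=T-\tau$ and $x_t=\bar E_t+\Delta\in[\Delta,T]$. Then $x_t=\beta x_{t-1}+(1-\beta)(E_t+\Delta)$, so
$$\frac{\beta x_{t-1}}{x_t}\le1-\frac{(1-\beta)(E_t+\Delta)}T=\beta^{N_t}-\frac{(1-\beta)\Delta}T\le\beta^{N_t+c},$$
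where $c>0$ is defined by $\beta^c=1-(1-\beta)\Delta/T$. Multiplying over $t<k$ and taking logarithms gives
$$\sum_{t<k}(N_t-1)\le-ck+\varepsilon^{-1}\log(T/\Delta).$$
The claim follows from (6). ∎

In higher dimensions, a gradient along a flat direction can hide a large perturbation of a sharp direction. The next proof rules out a lasting benefit from this by working upward from the flattest direction.

**Lemma 3** (Quadratics). *Let $\mathcal L(z)=\frac12z^\top Hz$ with $H\succ0$, $\eta\lambda_{\max}<2$, and $\tau<T_\beta(\eta\lambda_{\max})$. Every $(\tau,\beta)$-local full-batch run converges to zero geometrically.*

*Proof.* Use an eigenbasis with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Then
$$g_{t+1,i}=(1-\eta\lambda_i-\eta s_t\lambda_i^2)g_{t,i},\qquad \mathcal E_t=\frac{s_t}2\cdot\frac{g_t^\top Hg_t}{\|g_t\|^2}.$$
By (1), $s_t$ is bounded, and hence so are the one-step multipliers. Choose $\chi>1$ with $\chi\tau<T_\beta(\eta\lambda_1)$. By Lemma 1, $\chi\tau<T_\beta(\eta\lambda_i)$ for every $i$.

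We induct downward on $i$. Suppose that $\sum_{j>i}g_{t,j}^2\le C^2\theta^{2t}$ for some $C>0$ and $\theta\in(0,1)$, which is trivial for $i=d$. Call $t$ *high* if $(\chi-1)g_{t,i}^2>C^2\theta^{2t}$. At a high time, $\|g_t\|^2\le\chi\sum_{j\le i}g_{t,j}^2$, and therefore $s_t\lambda_i/2\le\chi\mathcal E_t$. On any interval of high times, the sequence $s_t\lambda_i/2$ is thus $(\chi\tau,\beta)$-local.

Given $t$, take the least $t_0\le t$ such that $t_0,\dots,t-1$ are all high. Either $t_0=0$ or $t_0-1$ is not high. In both cases $|g_{t_0,i}|\le C'\theta^{t_0}$. Lemma 2 with $\gamma=\eta\lambda_i$ now gives $|g_{t,i}|\le C''\theta_1^{t-t_0}\theta^{t_0}$ for some $\theta_1<1$. This is at most $C''\max(\theta,\theta_1)^t$, which completes the induction. ∎

**Lemma 4** (One nonlinear step). *Let $w=p+z$ with $z\ne0$. Write $H=H(p)$, let $P$ be the orthogonal projection onto $T_p\mathcal M$, and put $\zeta=z+sg$ and $h=\|z\|+\rho$. Uniformly for $p$ in a compact set and small $h$,*
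$$p^+=p-\tfrac\eta2P\nabla^3\mathcal L(p)[\zeta,\zeta]+O(h^3),\qquad z^+=z-\eta H\zeta+O(h^2),\tag{7}$$
$$\mathcal E=\frac s2\Big(\frac{z^\top H^3z}{z^\top H^2z}+O(h)\Big).\tag{8}$$
*If either $\mathcal E$ or $s$ is bounded by a fixed constant, then so is the other, $h=O(\|z\|)$, and*
$$\zeta=(I+sH)z+O(\|z\|^2),\qquad z^+=(I-\eta H-\eta sH^2)z+O(\|z\|^2).\tag{9}$$

*Proof.* Taylor expansion at $p$ gives
$$w^+-p=z-\eta H\zeta-\tfrac\eta2\nabla^3\mathcal L(p)[\zeta,\zeta]+O(h^3).$$
Since $Pz=0$ and $PH=0$, the tangential part $\xi$ of this vector is $O(h^2)$. The nearest-point projection sends $w^+-\xi$ to $p$, and its derivative nearby is $P+O(h)$. Hence $p^+=p+\xi+O(h^3)$, which gives (7).

By the Lagrange remainder, $\mathcal E=\frac s2|\hat g^\top\nabla^2\mathcal L(w')\hat g|$, where $\hat g=g/\|g\|$ and $\|w'-p\|\le h$. Moreover $g=Hz+O(\|z\|^2)$, and $H$ is uniformly positive definite on normal vectors. This gives (8), in which the quotient lies between the extreme positive eigenvalues of $H$. The remaining claims follow from $\rho=s\|g\|$. ∎

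**Proof of Theorem 1.** (a) Choose a compact neighborhood $K'$ of $K$ in $\mathcal M$ on which $\gamma<F_\beta(\tau)$. By (1), equation (9) applies to local runs near $K'$ with small radii.

We claim that there are $k$ and $r$ with the following property. Every local run with $p_0\in K'$, $0<\|z_0\|\le r$ and radii at most $r$ has $\|z_t\|\le\|z_0\|/2$ for some $t\le k$.

Otherwise, take a counterexample for each $k$ with $r=1/k$. Along a diagonal subsequence, $p_0\to p\in K'$, the vectors $z_0/\|z_0\|$ converge, and each $s_t$ converges. By (7) and (9), the rescaled iterates $z_t/\|z_0\|$ converge to an infinite SAM run on the quadratic defined by $H(p)$ on the normal space. All its iterates have norm at least $1/2$. By (8), its errors are limits of the original errors, so it is local. This contradicts Lemma 3.

Now apply the claim repeatedly to tails of the run, noting that the run stops if $z_t=0$. In each stretch of at most $k$ steps, $\|z\|$ grows by at most a constant factor and ends at no more than half its initial value. By (7), the path length of $p$ in stretch $j$ is $O(4^{-j}\|z_0\|^2)$. For small $r$ the projections therefore stay in $K'$, and both bounds follow.

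(b) Since $\gamma<2$ on $K$, equation (7) gives $\|z^+\|\le\theta\|z\|+O(r+\|z\|^2)$ for some $\theta<1$. Hence $\|z_t\|=O(r)$ and $\|p_{t+1}-p_t\|=O(r^2)$ while $p_t\in K$. Let $K_1=K\cap\{\gamma\le F_\beta(\tau)-\epsilon/2\}$. The bound is immediate until $p_t$ enters $K_1$. At the first entry,
$$\gamma(p_t)\ge\min\{\gamma(p_0),F_\beta(\tau)-\epsilon/2\}-O(r^2).$$
By part (a) applied to $K_1$, all later motion is $O(r^2)$. ∎

### C. Proof of Theorem 3

Write $\Lambda=\Lambda_b$, $\gamma=\eta\Lambda$, and $q=1-\gamma$.

**A one-step inequality.** Put $m_k=w^\top H_{\mathcal B}^kw$. If $m_2>0$, then $\mathcal E=sm_3/(2m_2)$. Using $m_{k+1}\le\Lambda m_k$,
$$\begin{aligned}\|w^+\|^2&=\|(I-\eta H_{\mathcal B})w\|^2-2\eta s(m_2-\eta m_3)+\eta^2s^2m_4\\&\le m_0-\eta(2-\gamma)m_1+2\eta sm_2(\gamma\mathcal E-q).\end{aligned}$$
By Cauchy–Schwarz, $sm_2=2\mathcal Em_2^2/m_3\le2\mathcal Em_1$. The last term is therefore at most $4\eta m_1\mathcal E(\gamma\mathcal E-q)_+$. Since $(q-2\gamma\mathcal E)^2=q^2+4\gamma\mathcal E(\gamma\mathcal E-q)$, we obtain
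$$\|w^+\|^2\le(1-\vartheta+\vartheta M^2)\|w\|^2,\qquad \vartheta=\frac{m_1}{\Lambda m_0},\quad M=\max\{|q|,|q-2\gamma\mathcal E|\}.\tag{10}$$
This also holds when $w\neq0$ and $m_2=0$. Here $\vartheta\in[0,1]$, and its mean over the batch is at least $\lambda_{\min}/\Lambda$.

**(a)** By (1), $M$ is bounded by a constant below $1$. Taking expectations in (10) gives geometric decay.

**(b)** The line $x-1$ is tangent to $e^{x/\kappa}$ at $x=\kappa+1$. Hence $\max\{1,|1-x|\}\le e^{x/\kappa}$ for $x\ge0$, and $M\le q\exp(2\gamma\mathcal E/(\kappa q))$. Define
$$X_t=\|w_t\|^2\exp\Big(-\frac{4\gamma}{\kappa q}\sum_{j<t}\mathcal E_j\Big).$$
By (10), $X_{t+1}\le(1-\vartheta_t(1-q^2))X_t$. Taking expectations and using (1),
$$\mathbb E\|w_t\|^2\le C\exp\Big(t\gamma\Big[\frac{4\tau}{\kappa q}-(2-\gamma)\frac{\lambda_{\min}}\Lambda\Big]\Big)\|w_0\|^2.$$
The bracket is negative by hypothesis.

**(c)** We use an irreducibility argument of the kind standard for joint spectral radii (Jungers 2009). Call a matrix $I-\sigma H_{\mathcal B}^2$ with $\sigma\ge0$ a *kick*.

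The span of all products of kicks is an algebra containing $I$ and each $H_{\mathcal B}^2$. It contains $H_{\mathcal B}$, which is a polynomial in $H_{\mathcal B}^2$. Since $b<n$, the indicators of $b$-subsets span $\mathbb R^n$, so it contains each $a_ia_i^\top$. Multiplying along chains of nonorthogonal vectors, connectedness gives each $a_ia_j^\top$. The algebra therefore contains all matrices.

Choose $\mathcal B_*$ attaining $\Lambda$. Let $\Pi$ be the top eigenprojection of $H_{\mathcal B_*}$, and let $\Pi'$ be the bottom eigenprojection of $H$. The bilinear form $(U,V)\mapsto\operatorname{Tr}(\Pi'V\Pi U)$ is nonzero, so it is nonzero at some products of kicks $U,V$.

Put $J=I-(1+\kappa)H_{\mathcal B_*}^2/\Lambda^2$. Its eigenvalue on the range of $\Pi$ is $-\kappa$, and its other eigenvalues lie in $(-\kappa,1]$. Because $\tau>\tau_b$ and $1+\kappa=\kappa\log\kappa$, we can choose $t_0$ with
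$$\frac{1+\kappa}{2\Lambda\tau}<t_0<\frac{\log\kappa}{\lambda_{\min}}.\tag{11}$$
The matrices $A_k=e^{-kt_0H}VJ^kU$ satisfy
$$(-\kappa)^{-k}e^{kt_0\lambda_{\min}}\operatorname{Tr}A_k\to\operatorname{Tr}(\Pi'V\Pi U)\ne0.$$
By (11), $A_k$ has spectral radius greater than $1$ for all large $k$.

*The rule.* Divide time into cycles of $m=\lceil kt_0/\eta\rceil$ steps. In each cycle, work through the kicks of $VJ^kU$ from right to left. When the batch of the next kick is drawn, use $s_t=\sigma/\eta$. At all other steps use $s_t=0$. Discard any kicks left at the end of the cycle.

*Locality.* A kick has error at most $\sigma\Lambda/(2\eta)$. The total error in a cycle is thus at most $\eta^{-1}\big(k\frac{1+\kappa}{2\Lambda}+C_0\big)$, where $C_0$ depends only on the kicks in $U$ and $V$. By (11), we can fix a large $k$ for which this is at most $\tau'm$ with $\tau'<\tau$. The sum $\Sigma_j$ of the latest $j$ errors is then at most $\tau'(j+2m)$, so
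$$\bar{\mathcal E}_t=(1-\beta)^2\sum_{j\ge1}\beta^{j-1}\Sigma_j\le\tau'\big(1+2m(1-\beta)\big).$$
This is at most $\tau$ when $C(1-\beta)\le\eta\le1/\Lambda$ and $C$ is large.

*Instability.* The cycles act by independent, identically distributed matrices $W$, which are bounded uniformly for $\eta\le1/\Lambda$. Let $\omega$ be the number of steps needed to finish the kicks if there were no deadline. It is almost surely finite, and its law does not depend on $\eta$. Given the batches up to time $\omega\le m$, the mean of $W$ is
$$(I-\eta H)^{m-\omega}\big(VJ^kU+O(\eta\omega)\big).$$
By bounded convergence, $\mathbb EW\to A_k$ as $\eta\to0$. For small $\eta$, the mean $\mathbb Ew_{jm}=(\mathbb EW)^jw_0$ is therefore unbounded for some $w_0$. By Jensen's inequality, so is $\mathbb E\mathcal L(w_{jm})$. ∎

### D. Proof of Theorem 4

Work in a compact neighborhood of the curve in $\mathcal M$ on which the hypotheses hold. Let $\gamma$ range over a slightly larger compact interval that still satisfies the strict inequalities. There $N(\gamma)$ and $E(\gamma)$ are bounded and uniformly continuous. The ratios of the other positive eigenvalues to the top one lie in a compact set $X\subset(0,1)$.

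**Step 1: the top eigenvalue dominates.** For an eigenvalue ratio $x$, define
$$R_\pm(x)=|1-\gamma x|^{1-1/N}\,\big|1-\gamma x-2(1\pm\alpha)\gamma Ex^2\big|^{1/N},$$
omitting the first factor when $N=1$. By Lemma 1, its base is at least $1/\kappa$ whenever $N>1$. Thus $R_\pm$ is continuous in all its parameters.

At $\alpha=0$ we have $R_\pm(1)=1$, and we claim that $R_\pm(x)<1$ for $0<x<1$. If $N=1$, this follows from $0<\gamma x+(2-\gamma)x^2<2$. If $N>1$, put $\gamma'=\gamma x$ and $q'=1-\gamma'$. By Lemma 1,
$$xE<T_\beta(\gamma)[N]<T_\beta(\gamma')[N]\le\frac{q'+q'^{\,1-N}}{2\gamma'}.$$
Hence $|q'-2\gamma'xE|<q'^{\,1-N}$, which is the claim.

For small $\alpha>0$, compactness now gives
$$\sup_{\gamma,\,x\in X}R_\pm(x)<\inf_\gamma R_-(1)\le\sup_\gamma R_-(1)<1<\inf_\gamma R_+(1).$$
A block contains $m/N+O(1)$ pulses, and exactly $m$ if $N=1$. So the $m$-th root of its absolute linear multiplier on ratio $x$ converges uniformly to $R_\pm(x)$ as $m\to\infty$. Fix $m$ so large that:

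- the top multiplier is at least $2$ in plus blocks and at most $1/2$ in minus blocks;
- every other multiplier is at most a quarter of the top one.

The top multiplier is also bounded above and away from zero.

**Step 2: amplitude and alignment.** At the start of block $j$, let $y_j$ be the length of the component of $z$ along the top eigenvector $v(p)$, and let $y_j^\perp$ be the length of the remainder. Within the block, $p$ moves by $O(\|z\|^2)$, and $\hat\lambda=\lambda_{\max}(H(p))+O(\|z\|)$. In (9) we may therefore freeze $H$ and rescale it to have top eigenvalue $\hat\lambda$. With $M_j$ the top multiplier, this gives
$$y_{j+1}=M_jy_j+O(\|z\|^2),\qquad y^\perp_{j+1}\le\tfrac14M_jy_j^\perp+O(\|z\|^2).$$

Put $r_j=y_j^\perp/y_j$. While $r_j\le r_0+1$, the quantities $\|g\|$, $\|z\|$ and $y_j$ are comparable. The sign rule then increases $y_j$ when it is below one fixed multiple of $\delta$, and decreases it when it is above another. Each block changes it by a factor bounded above and below. For small $\delta$, induction therefore yields
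$$y_j=\Theta(\delta),\qquad r_{j+1}\le r_j/2+O(\delta).$$
This preserves $r_j\le r_0+1$ and gives $r_j=O(2^{-j}+\delta)$. In particular, $\|z_t\|+\rho_t=O(\delta)$.

**Step 3: locality.** By (8), a pulse has error at most $(1+\alpha)E+O(\delta)$, whatever the direction of $z_t$. In case (ii), $E=T_0(\gamma)<\tau$ uniformly. So every error is below $\tau$ for small $\alpha$ and $\delta$.

In case (i), $N$ and $E$ vary by $o(1)$ over any fixed number of steps as $\delta\to0$. Number the past pulses $i=0,1,\dots$, starting from the latest. By the clock rule, for each fixed $i$, pulse $i$ occurred at least $iN-1-o(1)$ steps ago. The errors are bounded, so the distant past contributes a uniformly small geometric tail. Consequently, uniformly in $t$,
$$\bar{\mathcal E}_t\le(1+\alpha)E(1-\beta)\sum_{i\ge0}\beta^{iN-1}+o(1)=\frac{(1+\alpha)T_\beta(\gamma)}{\beta}+o(1).$$
Since $T_\beta(\gamma)<\beta\tau$ uniformly, this is below $\tau$ for small $\alpha$ and $\delta$.

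**Step 4: drift.** The derivative formula for a simple eigenvalue gives $P\nabla^3\mathcal L[v,v]=\operatorname{grad}_{\mathcal M}\lambda_{\max}$. By (7), (9) and Step 2, each step of block $j$ satisfies
$$p_{t+1}=p_t-h_t\operatorname{grad}_{\mathcal M}\lambda_{\max}(p_t)+O\big(\delta^2(2^{-j}+\delta)\big),\qquad h_t=\tfrac\eta2\langle\zeta_t,v(p_t)\rangle^2.$$
Here $h_t=O(\delta^2)$ at all steps, and $h_t=\Theta(\delta^2)$ at the first step of each block. Hence $\sigma_t=\min\{S,\sum_{i<t}h_i\}$ reaches $S$ in $\Theta(\delta^{-2})$ steps, over which the error terms sum to $O(\delta)$. The discrete Grönwall inequality gives $p_t=\phi(\sigma_t)+O(\delta)$. For small $\delta$, this also shows that $p_t$ never leaves the chosen neighborhood. ∎
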